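# Learning Interpretable Distribution Features at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean embedding (ME) two-sample test selects a kernel and $J$ test locations by maximizing an empirical power criterion. Jitkrittum et al. (2016) proved that this criterion converges uniformly at rate $n^{-1/4}$. We give the optimal form of their theorem. Suppose that the features have VC index $V$, their inverse covariance is bounded by $\tilde c$, and the criterion is at most $\Lambda\ge1$. Then the uniform error is of order $\Lambda\sqrt{VJ\tilde c\log(J\tilde c)/n}$. A lower bound for all estimators and all feature selection rules matches every factor, including the logarithm. For Gaussian kernels on $\mathbb R^d$ with arbitrary covariance, $V\asymp d^2$ can be replaced by $d$, which is again optimal. For isotropic Gaussian kernels, the bound is free of the dimension.

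## 1 Introduction

We ask how many observations are needed to learn the features that best separate two distributions $P$ and $Q$. The ME test of Chwialkowski et al. (2015) compares kernel mean embeddings at $J$ locations, in linear time. Jitkrittum et al. (2016) learn the locations and the kernel by maximizing a Hotelling-type criterion, so that the locations show where $P$ and $Q$ differ. Their Theorem 2 justifies this by uniform convergence of the criterion at rate $n^{-1/4}$.

Later work treats related criteria. Scetbon and Varoquaux (2019) bound the power of an $\ell_1$ variant. Liu et al. (2020) obtain the rate $n^{-1/3}$, up to a logarithm, for the scalar criterion of the maximum mean discrepancy (MMD) test. Leman et al. (2026) reach $\sqrt{p\log n/n}$ for a scalar criterion with $p$ parameters, by observing that the empirical variance stays away from zero. Their observation also improves the exponent of $n$ in the ME proof, but gives only $(J\tilde c)^2\sqrt{V/n}$. The minimax lower bounds of Cribeiro-Ramallo et al. (2026) concern unnormalized discrepancies with a fixed kernel. We know of no earlier lower bound for the ME criterion.

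Our first contribution, in Sec. 3, is a sharp upper bound. The table compares it with the earlier bound at its best regularization, for kernels bounded by one. Here $\kappa=\max(1,J\tilde c)$, and $\Lambda\le4\kappa$ is the largest value of the criterion.

| Kernel family | Jitkrittum et al. (2016) | This paper |
|---|---|---|
| VC index $V$ | $J^{7/4}\tilde c^{3/2}(V/n)^{1/4}$ | $(1+\Lambda)\sqrt{V\kappa\log(e\kappa)/n}$ |
| Full Gaussian | $J^{7/4}\tilde c^{3/2}(d^2/n)^{1/4}$ | $(1+\Lambda)\sqrt{d\kappa\log(e\kappa)/n}$ |
| Isotropic Gaussian | $J^{7/4}\tilde c^{3/2}(d/n)^{1/4}$ | $(1+\Lambda)\sqrt{\kappa\log(e\kappa)/n}$ |

Each new bound holds once its square root factor is below a universal constant. Our second contribution is a lower bound, which shows that this sample size is necessary and that the rates are exact (the last one in high dimension).

The main difficulty is to control a quadratic empirical process with a single logarithm. The general bound of Srebro et al. (2010) would give $\log^3n$ in place of $\log(e\kappa)$. We split functions into amplitude levels, as Bourgain (2014) and Haviv and Regev (2016) do for restricted isometries. The idea of sharing one entropy budget among all levels appears, for finite orthonormal systems, in Burstein et al. (2026). Replacing a VC class by a finite net would cost a further logarithm, which we avoid by learning the nets progressively. For isotropic kernels we make the matrix argument of Rudelson (1999) uniform over a kernel family, using Rademacher chaos in the spirit of Ying and Campbell (2009).

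## 2 ME test

Let $(x_i,y_i)_{i=1}^n$ be i.i.d. from $P\times Q$, where $P,Q$ are distributions on $\mathcal X\subseteq\mathbb R^d$. A parameter $\theta=(k,\mathcal V)$ consists of a measurable kernel $k\in\mathcal K$ and locations $\mathcal V=\{v_j\}_{j=1}^J\subset\mathcal X$. Put
$$z_i=\big(k(x_i,v_j)-k(y_i,v_j)\big)_{j=1}^J .$$
Write $\mu,\Sigma$ for the mean and covariance of $z_1$, and $\bar z_n,S_n$ for the sample mean and unbiased sample covariance. For $\gamma\ge0$ define
$$\hat\rho_\gamma(\theta)=\bar z_n^\top(S_n+\gamma I)^{-1}\bar z_n,\qquad \rho_\gamma(\theta)=\mu^\top(\Sigma+\gamma I)^{-1}\mu .$$
The power criterion is $\rho_0$. The test maximizes $\hat\rho_\gamma$ on a training sample over $\Theta=\mathcal K\times\mathbb V$, where $\mathbb V$ is a collection of location sets. It rejects $P=Q$ if $n\hat\rho_\gamma$, recomputed on an independent sample, exceeds the $(1-\alpha)$-quantile $T_\alpha$ of $\chi^2(J)$.

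Throughout, $c,C$ are positive universal constants that may change between lines. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $N(u,\mathcal F,\cdot)$ is the covering number at radius $u$. As in the original theorem, function classes are assumed separable, so that suprema are measurable.

## 3 Optimal rate of the empirical power statistic, matching lower bound

We assume that one of the following holds, with $B>0$ and $D\ge1$.

**(F)** There is a class $\mathcal F$ of measurable functions $\mathcal X\to[-1,1]$ such that $\log N(u,\mathcal F,L^1(\pi))\le Du^{-1/10}$ for all $u\in(0,1]$ and all probability measures $\pi$. Every $k(\cdot,v)/B$, with $k\in\mathcal K$ and $v\in\mathcal X$, is a mixture of functions in $\mathcal F\cup-\mathcal F$.

**(K)** The kernels are positive definite and bounded by $B$. As a class of functions on $\mathcal X^2$, $\mathcal K$ is VC-subgraph with index at most $D$.

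**Theorem 1 (Uniform deviation of the ME criterion).** *Assume (F) or (K). Let $n\ge2$, $\delta\in(0,1)$ and $t=\log(1/\delta)$. Whenever $\Sigma+\gamma I$ is invertible, put*
$$\kappa=\max\{1,B^2J\|(\Sigma+\gamma I)^{-1}\|\},\qquad \varepsilon(\kappa)=\sqrt{\frac{\kappa\,[D\log(e\kappa)+t]}{n}} .$$
*With probability at least $1-\delta$, simultaneously for all $J,k,\mathcal V$ and $\gamma\ge0$ with $\varepsilon(\kappa)\le c$, the matrix $S_n+\gamma I$ is invertible and*
$$\left|\sqrt{\hat\rho_\gamma}-\sqrt{\rho_\gamma}\right|\le C\sqrt{\frac{\kappa(D+t)}n}+C\varepsilon(\kappa)\sqrt{\rho_\gamma}.$$

*Proof (sketch).* After whitening by $\Sigma+\gamma I$, the errors of $\bar z_n$ and $S_n$ become a linear and a quadratic empirical process. The latter is indexed by bounded functions of variance at most $1/\kappa$. The full proof is in Sec. A. ∎

Theorem 1 needs no uniform bound on $\Sigma^{-1}$. Under such a bound, it takes the form of the original theorem and also controls the power of the learned test.

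**Corollary 2 (Consistency and test power).** *Assume also that $\sup_\Theta\|\Sigma^{-1}\|\le\tilde c$, which follows from the same bound in Frobenius norm. Let $\kappa=\max(1,B^2J\tilde c)$ and $\Lambda=\sup_\Theta\rho_0\le4\kappa$, and suppose $\varepsilon(\kappa)\le c$.*

1. *With probability at least $1-\delta$, for all $\gamma\ge0$,*
$$\sup_\Theta|\hat\rho_\gamma-\rho_0|\le C(1+\Lambda)\,\varepsilon(\kappa)+\gamma\tilde c\Lambda .$$
*For any maximizer $\hat\theta$ of $\hat\rho_\gamma$, the regret $\Lambda-\rho_0(\hat\theta)$ is at most twice this bound.*
2. *If $\gamma\le1/\tilde c$ and $n\Lambda\ge C[\kappa(D+t)+T_\alpha]$, the test using $\hat\theta$ on $n$ fresh pairs rejects with probability at least $1-2\delta$.*

*Proof.* We have $\|\mu\|_2^2\le4B^2J$, so $\Lambda\le4\kappa$. Diagonalizing $\Sigma$ gives $\rho_0/(1+\gamma\tilde c)\le\rho_\gamma\le\rho_0$. The bound of Theorem 1 is at most $x=C\varepsilon(\kappa)(1+\sqrt\Lambda)$, so $|\hat\rho_\gamma-\rho_\gamma|\le x(2\sqrt\Lambda+x)$. This proves part 1.

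For part 2, let $a=C\sqrt{\kappa(D+t)/n}$. With probability at least $1-2\delta$, both samples satisfy $\frac12\sqrt{\rho_\gamma}-a\le\sqrt{\hat\rho_\gamma}\le\frac32\sqrt{\rho_\gamma}+a$ on $\Theta$. On the fresh sample, $\sqrt{\hat\rho_\gamma(\hat\theta)}$ is then at least $\frac16\sqrt{\Lambda/2}-2a>\sqrt{T_\alpha/n}$. ∎

Thus every $\gamma\le\varepsilon(\kappa)/\tilde c$, including $\gamma=0$, attains the rate $(1+\Lambda)\varepsilon(\kappa)$. The next result, proved in Sec. B, gives the three rows of the table. Write $k_A(x,y)=\exp(-\frac12(x-y)^\top A(x-y))$.

**Proposition 3 (Complexity of kernel families).**

1. *If $\mathcal F_1=\{k(\cdot,v):k\in\mathcal K,v\in\mathcal X\}$ is bounded by $B$ and VC-subgraph with index $V$, then (F) holds with $D=CV$.*
2. *The family $\{k_A:A\succeq0\}$ satisfies (F) with $D=Cd$ and a universal $B$.*
3. *The family $\{k_{aI}:a>0\}$ satisfies (K) with $D=3$ and $B=1$.*

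By part 1, Corollary 2 applies under the hypotheses of Jitkrittum et al. (2016, Theorem 2). Their conditions on products of features are not needed. We now show that the bound cannot be improved.

**Theorem 4 (Minimax lower bound).** *There is a universal $C_0$ with the following property. Let $n,J\ge1$, $d\ge2J+2$, $\tilde c\ge C_0J^2$, $\kappa=J\tilde c$ and $1\le\Lambda\le\kappa$. Consider either*

- *(a) Gaussian kernels with diagonal $A$, and $H=d\log\kappa$; or*
- *(b) isotropic Gaussian kernels, and $H=\log\min(d,\kappa)$.*

*There are a finite set $\Theta=\mathcal K\times\mathbb V$ using such kernels and a finite family of pairs $(P,Q)$ on $\mathbb R^d$, each with $\max_\Theta\|\Sigma^{-1}\|_F\le\tilde c$ and $\max_\Theta\rho_0\le\Lambda$, such that the following holds. For every selection rule $\hat\theta$, under some pair in the family,*
$$\max_\Theta\rho_0-\rho_0(\hat\theta)\ge c\Lambda\min\left\{1,\sqrt{\kappa H/n}\right\}$$
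*with probability at least $1/7$. The same holds for $\max_\Theta|\tilde\rho-\rho_0|$, for every estimator $\tilde\rho$.*

*Proof (sketch).* The variance of each feature is governed by an event of probability about $1/\kappa$. Finding the best features requires identifying the least likely of many such events. The full proof is in Sec. C. ∎

Diagonal Gaussian kernels belong to the full Gaussian family, and they have $V\le2d+3$ by Lemma 8(i). Case (a) therefore matches the first two rows of the table, in the stated parameter range. Taking $\Lambda\asymp\kappa$, the optimal bound in terms of the quantities in the original theorem is
$$(J\tilde c)^{3/2}\sqrt{V\log(J\tilde c)/n}.$$
Case (b) matches the last row when $d$ is at least a fixed power of $\kappa$. For smaller $d$ it leaves a factor $\sqrt{\log\kappa/\log d}$. We have not optimized the universal constants, and the selection guarantees concern global maximizers.

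# Supplementary Material

## A Proof of Theorem 1

### A.1 Notations

Dividing $k$ by $B$ and $\gamma$ by $B^2$, we may assume $B=1$. Let $\mathbb P=P\times Q$, with empirical measure $\mathbb P_n$. Let $\mathcal G$ consist of all functions
$$g(x,y)=\tfrac14\big[f(x)-f(y)-Pf+Qf\big],\qquad f=\sum_{j=1}^Jw_jk(\cdot,v_j),\quad\|w\|_1\le1,$$
with $J,k,\mathcal V$ arbitrary. Then $|g|\le1$ and $\mathbb Pg=0$.

For a fixed sample, identify $g$ with the vector $g_i=g(x_i,y_i)=\int f\,d\nu_i$, where $\nu_i=\frac14(\delta_{x_i}-\delta_{y_i}-P+Q)$. The variation of $\nu_i$ is dominated by the probability measure $\bar\nu_i=\frac14(\delta_{x_i}+\delta_{y_i}+P+Q)$. Let $\xi=(\xi_1,\dots,\xi_n)$ be independent uniform signs, and let $\mathsf H$ denote Shannon entropy.

**Proposition 5.** *Under (F) or (K), for every fixed sample and every $\kappa\ge1$,*
$$\mathbb E_\xi\sup_{g\in\mathcal G}\Big|\sum_i\xi_ig_i\Big|\le C\sqrt{Dn},\tag{1}$$
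$$\mathbb E_\xi\sup_{g\in\mathcal G,\ \|g\|_2^2\le n/\kappa}\Big|\sum_i\xi_ig_i^2\Big|\le C\sqrt{\frac{Dn\log(e\kappa)}\kappa}.\tag{2}$$

We first deduce Theorem 1, and then prove the proposition in Secs. A.3 and A.4.

### A.2 Bounds on $S_n$ and $\bar z_n$

Symmetrization, (1) and the bounded differences inequality give, with probability at least $1-\delta/2$,
$$\sup_{\mathcal G}|\mathbb P_ng|\le C\sqrt{(D+t)/n}.\tag{3}$$

For $\kappa\ge1$ let $Z_\kappa=\sup\{|(\mathbb P_n-\mathbb P)g^2|:g\in\mathcal G,\ \mathbb Pg^2\le1/\kappa\}$. Each function in this supremum has $\mathbb P_ng^2\le1/\kappa'$, where $1/\kappa'=\min(1,1/\kappa+Z_\kappa)$ and $1\le\kappa'\le\kappa$. Symmetrization, (2) at $\kappa'$, and Jensen's inequality yield
$$\mathbb EZ_\kappa\le C\sqrt{D\log(e\kappa)/n}\,\sqrt{1/\kappa+\mathbb EZ_\kappa}.$$
Hence $\kappa\,\mathbb EZ_\kappa\le C[\varepsilon(\kappa)+\varepsilon(\kappa)^2]$. Also $\operatorname{Var}(g^2)\le1/\kappa$. Apply Lemma 8(iii) at each $\kappa=2^j$ with failure probability $e^{-t-j-2}$. Since $j+2\le CD\log(e2^j)$, with probability at least $1-\delta/2$,
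$$2^jZ_{2^j}\le C[\varepsilon(2^j)+\varepsilon(2^j)^2]\quad\text{for all }j\ge0.\tag{4}$$

Work on (3) and (4). Fix parameters as in the theorem, put $\Sigma_\gamma=\Sigma+\gamma I$, and choose $j$ with $2^j\in[\kappa,2\kappa)$. If $w^\top\Sigma_\gamma w=1$, then $\|w\|_1^2\le J\|w\|_2^2\le\kappa$. So $g=w^\top(z-\mu)/(4\cdot2^{j/2})$ lies in $\mathcal G$ and has $\mathbb Pg^2\le2^{-j}$. Taking the supremum over $w$ in (3) gives
$$a:=\|\Sigma_\gamma^{-1/2}(\bar z_n-\mu)\|_2\le C\sqrt{\kappa(D+t)/n}.$$
We have $S_n=\frac n{n-1}\big[\frac1n\sum_i(z_i-\mu)(z_i-\mu)^\top-(\bar z_n-\mu)(\bar z_n-\mu)^\top\big]$. Therefore
$$|w^\top(S_n-\Sigma)w|\le\eta:=32\cdot2^jZ_{2^j}+2a^2+\tfrac1{n-1}\le C\varepsilon(\kappa).$$
For $c$ small enough, $\eta\le1/2$ and $(1-\eta)\Sigma_\gamma\preceq S_n+\gamma I\preceq(1+\eta)\Sigma_\gamma$. It follows that
$$\frac{\sqrt{\rho_\gamma}-a}{\sqrt{1+\eta}}\le\sqrt{\hat\rho_\gamma}\le\frac{\sqrt{\rho_\gamma}+a}{\sqrt{1-\eta}},$$
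which proves Theorem 1. ∎

### A.3 Empirical process bound under (F)

Let $\mathcal H=\{(\int f\,d\nu_i)_{i\le n}:f\in\mathcal F\cup-\mathcal F\}\subseteq[-1,1]^n$. Then $\mathcal G\subseteq\operatorname{conv}\mathcal H$. For a probability vector $\pi$ on $[n]=\{1,\dots,n\}$, applying (F) to $\sum_i\pi_i\bar\nu_i$ gives
$$\log N(u,\mathcal H,L^1(\pi))\le2Du^{-1/10}.\tag{5}$$
The $L^2$ entropy is thus at most $CDu^{-1/5}$. By Dudley's bound,
$$\mathbb E\sup_{g\in\operatorname{conv}\mathcal H}\Big|\sum_{i\in U}\xi_ig_i\Big|\le C\sqrt{D|U|}\quad\text{for each fixed }U\subseteq[n].\tag{6}$$
This proves (1). For (2), we cover most of the level sets of a vector $g(\xi)$ by sets that carry little information about $\xi$. We write $U_{\le l}=(U_1,\dots,U_l)$.

**Lemma 6 (Covering all levels at once).** *Let $g\in\operatorname{conv}\mathcal H$ and $W_1,\dots,W_L\subseteq[n]$ be functions of $\xi$. Let $\tau>0$ and $\Delta,s\in(0,1]$. Put $A_l=\{i\in W_l:g_i>\tau2^{-l}\}$, and suppose $\sum_l4^{-l}\mathbb E|A_l|\le ns$. Then there are sets $U_l\subseteq W_l$, also functions of $\xi$, such that*

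- *(a) $\mathbb E|U_l|\le2\,\mathbb E|A_l|$;*
- *(b) $\sum_l4^{-l}\,\mathbb E|\{i\in W_l\setminus U_l:g_i>(\tau+\Delta)2^{-l}\}|\le ns/16$;*
- *(c) $\sum_l4^{-l}\,\mathsf H(U_{\le l}\mid W_{\le l})\le C\Delta^{-3}D\log(e/s)$.*

*Proof.* **Step 1: an auxiliary experiment.** For a large universal $K_0$, put
$$K=K_0/\Delta,\qquad u_l=3^{-l}/K,\qquad m_l=\lceil Du_l^{-11/10}/s\rceil,\qquad m=\lceil K^3D/s\rceil.$$
Set $A_j=\emptyset$ for $j>L$. For $l=1,\dots,L$ in turn, reveal the following, in order:

1. The set $W_l$.
2. A *pilot sample* of $m_l$ pairs $(i,j)$, each with the bit $\mathbf 1\{i\in A_j\}$. Here $i$ is uniform on $[n]$, and $j\ge1$ has probability $3\cdot4^{-j}$.
3. In rounds $a=1,\dots,m$, a uniform index $i_{la}\in[n]$ and the bit $b_{la}=\mathbf 1\{i_{la}\in A_l\}$.

All sampled indices are independent of each other and of $\xi$. We call them the *seed*. Let $\mathcal Y_{la}$ be generated by everything revealed before round $(l,a)$, and put $p_{la}(i)=\Pr(i\in A_l\mid\mathcal Y_{la})$.

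**Step 2: nets from the pilot samples.** Define the random measure $\omega_i=\frac1n\sum_l4^{-l}\mathbf 1_{A_l}(i)$, and write $\|f\|_\omega=\sum_i\omega_i|f_i|$. Its total mass satisfies $\mathbb E|\omega|\le s$. The $l$-th pilot sample gives the measure $\hat\omega=\frac1{3m_l}\sum_{(i,j)}\mathbf 1\{i\in A_j\}\delta_i$, which is unbiased for $\omega$ given $\xi$.

By (5), choose a map $\Pi_l:\mathcal H\to\mathcal H$, determined by $\hat\omega$, with $\|h-\Pi_lh\|_{\hat\omega}\le u_l|\hat\omega|$ and with range of log-cardinality at most $2Du_l^{-1/10}$. We claim that
$$R_l:=\sup_{h\in\mathcal H}\|h-\Pi_lh\|_\omega\quad\text{satisfies}\quad\mathbb ER_l\le Csu_l.\tag{7}$$

Condition on $\xi$, and consider the functions $\varphi(i,j)=\mathbf 1_{A_j}(i)|h_i-h_i'|\in[0,2]$ for $h,h'\in\mathcal H$. Symmetrize with an independent copy of the pilot sample, using $y-3x=2(y-x)-(y+x)$. With fresh signs $\zeta_r$, this gives
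$$\mathbb E\sup_{h,h'}\big(\|h-h'\|_\omega-3\|h-h'\|_{\hat\omega}\big)\le\frac2{3m_l}\,\mathbb E\sup_\varphi\sum_{r\le m_l}(2\zeta_r-1)\varphi(i_r,j_r).$$
Replacing $h,h'$ by $\Pi_lh,\Pi_lh'$ changes the right side by at most $Cu_l|\omega|$. For a fixed number $\varphi\in[0,2]$, we have $\mathbb Ee^{(2\zeta-1)\varphi/4}\le e^{\varphi^2/8-\varphi/4}\le1$. The expected maximum of the sum over pairs from the net is therefore at most $CDu_l^{-1/10}$. Averaging over $\xi$ gives $\mathbb ER_l\le C(su_l+Du_l^{-1/10}/m_l)$, which proves (7).

**Step 3: a martingale bound.** For $f\in\mathbb R^n$ put
$$M_l(f)=2^{-l}\sum_{a=1}^m\big(b_{la}-p_{la}(i_{la})\big)f(i_{la}).$$
We show that
$$\mathbb E\sum_lM_l(g)\le Cms/K.\tag{8}$$
Choose a random $h\in\mathcal H$ with $\mathbb E[h\mid\xi]=g$ and with $(\xi,h)$ independent of the seed. By linearity, $\mathbb EM_l(g)=\mathbb EM_l(h)$. Set $\Pi_0=0$ and $f_j=\Pi_jh-\Pi_{j-1}h$. Then
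$$\sum_lM_l(h)=\sum_lM_l(h-\Pi_lh)+\sum_j\sum_{l\ge j}M_l(f_j).$$

For every $h'\in\mathcal H$ we have $\frac1n\sum_i\mathbf 1_{A_l}(i)|h'-\Pi_lh'|_i\le4^lR_l$. Since $\Pi_l$ is $\mathcal Y_{la}$-measurable, it follows that
$$\sup_{h'\in\mathcal H}\frac1n\sum_ip_{la}(i)|h'-\Pi_lh'|_i\le4^l\,\mathbb E[R_l\mid\mathcal Y_{la}].$$
Integrating over $i_{la}$ and using (7), the first sum has expectation at most $2m\sum_l2^l\mathbb ER_l\le Cms/K$.

For the second sum, fix $j$ and condition on everything revealed up to and including pilot sample $j$. The vector $f_j$ then lies in a fixed subset of $[-2,2]^n$ of log-cardinality at most $4Du_j^{-1/10}$. Take any $f$ in this subset, and put $\eta_j=2^j/(4K)$. For $l\ge j$, the number $x=\eta_j2^{-l}f(i_{la})$ satisfies $|x|\le1/2$, so $e^{x-x^2}\le1+x$. Writing $p=p_{la}(i_{la})$, we get
$$\mathbb E\big[e^{(x-x^2)b_{la}-xp}\mid\mathcal Y_{la},i_{la}\big]\le(1+xp)e^{-xp}\le1 .$$
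The product of these exponentials over all rounds with $l\ge j$ thus has expectation at most one. Summing over $f$ and applying Jensen's inequality gives
$$\eta_j\,\mathbb E\sum_{l\ge j}M_l(f_j)\le4Du_j^{-1/10}+\eta_j^2\,\mathbb E\sum_{l\ge j}\sum_a4^{-l}b_{la}f_j(i_{la})^2 .$$
The indices $i_{la}$ are independent of $(\xi,f_j)$, so the last expectation is at most $2m\,\mathbb E\|f_j\|_\omega\le Cms3^{-j}$. Here we used $\|f_1\|_\omega\le|\omega|$, and $\|f_j\|_\omega\le R_j+R_{j-1}$ for $j\ge2$. Dividing by $\eta_j$ and summing over $j$ gives $CDK^{11/10}+Cms/K$. Since $ms\ge K^3D$, this proves (8).

**Step 4: the sets.** Let $U_{la}=\{i:p_{la}(i)>1/2\}$. As $W_l$ is $\mathcal Y_{la}$-measurable, $p_{la}$ vanishes outside $W_l$, and $U_{la}\subseteq W_l$. Since $\mathbf 1_{A_l}(i)-p_{la}(i)$ has mean zero,
$$\mathbb EM_l(g)=\frac{2^{-l}}n\sum_{a,i}\mathbb E\big[(\mathbf 1_{A_l}(i)-p_{la}(i))(g_i-\tau2^{-l})\big].$$
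Each product inside the expectation is nonnegative. It is at least $\Delta2^{-l}/2$ when $i\in W_l\setminus U_{la}$ and $g_i>(\tau+\Delta)2^{-l}$. By (8), there is a value of $a$ such that, with $U_l=U_{la}$, the left side of (b) averaged over the seed is at most $Cns/(K\Delta)$. Choose $K_0$ so that this is at most $ns/48$. Property (a) holds for every value of the seed, because $|U_l|\le2\sum_ip_{la}(i)$ and the seed is independent of $\xi$.

A bit of mean $p$ has entropy at most $p\log(e/p)\le p\log(e/s)+s$. Let $\mathsf H_l$ be the sum of the entropies of the bits revealed at level $l$. Pilot bits have mean at most $3s$, and $b_{la}$ has mean $\mathbb E|A_l|/n$. Since $3^{11/10}<4$,
$$\sum_l4^{-l}\mathsf H_l\le C\Big(m+\sum_l4^{-l}m_l\Big)s\log(e/s)\le CK^3D\log(e/s).$$
The sets $U_{\le l}$ are determined by the seed, $W_{\le l}$ and the bits of levels at most $l$. So the left side of (c), averaged over the seed, is at most $\sum_l4^{-l}\sum_{j\le l}\mathsf H_j\le\frac43\sum_l4^{-l}\mathsf H_l$.

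By Markov's inequality, some seed makes the left sides of both (b) and (c) at most three times their averages. Fix that seed. ∎

**Proof of (2) under (F).** Since $g_i^2=(g_i)_+^2+(-g_i)_+^2$ and $\mathcal H$ is symmetric, it suffices to bound $\mathbb E|\sum_i\xi_i(g_i)_+^2|$ for an arbitrary $g=g(\xi)\in\operatorname{conv}\mathcal H$ with $\|g\|_2^2\le n/\kappa$.

Let $L=\lceil\log_4(e\kappa)\rceil$. For $x\le1$,
$$x_+^2=\min(x_+,2^{-L})^2+\sum_{l=1}^L\phi_l(x),\qquad\phi_l(x)=\min(x_+,2^{1-l})^2-\min(x_+,2^{-l})^2 .$$
By contraction and (6), the first term contributes at most $C\sqrt{Dn/\kappa}$. The function $\phi_l$ vanishes for $x\le2^{-l}$, is $4\cdot2^{-l}$-Lipschitz, and is bounded by $3\cdot4^{-l}$.

Let $X_{l,U}=\sup_{g'\in\operatorname{conv}\mathcal H}|\sum_{i\in U}\xi_i\phi_l(g'_i)|$. For fixed $U$ and $\lambda>0$, contraction, (6) and bounded differences give $\mathbb Ee^{Y_U}\le1$, where
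$$Y_U=\lambda\big(X_{l,U}-C2^{-l}\sqrt{D|U|}\big)-C\lambda^216^{-l}|U|.$$
If $U$ instead depends on $\xi$ and has probability mass function $q$, then $\mathbb E[q(U)e^{Y_U}]\le\sum_{u}q(u)\mathbb Ee^{Y_u}\le1$. Jensen's inequality gives $\mathbb EY_U\le\mathsf H(U)$, a selection bound of the kind used by Russo and Zou (2016). Optimizing $\lambda$ yields
$$\mathbb EX_{l,U}\le C2^{-l}\sqrt{\mathbb E|U|}\,\Big(\sqrt D+2^{-l}\sqrt{\mathsf H(U)}\Big).\tag{9}$$

Now apply Lemma 6 for $r=0,1,\dots$ with
$$\tau_r=1-2^{-r-1},\qquad\Delta_r=2^{-r-2},\qquad s_r=16^{-r}\min(1,6/\kappa).$$
Start from $W_l^0=[n]$, call the resulting sets $U_l^r$, and put $W_l^{r+1}=W_l^r\setminus U_l^r$. The hypothesis holds at $r=0$ because $\sum_l4^{-l}\mathbf 1\{g_i>2^{-l-1}\}\le\min(1,6g_i^2)$. Property (b) supplies it at each later step. By the chain rule for entropy and (c),
$$\sum_l4^{-l}\mathsf H(U_l^r)\le\sum_{r'\le r}\sum_l4^{-l}\mathsf H(U^{r'}_{\le l}\mid W^{r'}_{\le l})\le C8^r(r+1)D\log(e\kappa).$$

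For each $l$, the sets $U_l^r$ are disjoint. They cover $\{i:g_i>2^{-l}\}$, since $\tau_r<1$ and $s_r\to0$. Hence (9), (a) and Cauchy–Schwarz give
$$\sum_l\mathbb E\Big|\sum_i\xi_i\phi_l(g_i)\Big|\le C\sum_{r\ge0}\sqrt{ns_r}\sqrt{DL+8^r(r+1)D\log(e\kappa)}\le C\sqrt{\frac{Dn\log(e\kappa)}\kappa}.\qquad∎$$

### A.4 Empirical process bound under (K)

We use a standard chaining bound.

**Lemma 7.** *Let $\mathcal T$ be a set of polynomials in $\xi$ of degree at most $q\le4$. Suppose that $\sup_{\mathcal T}\|T\|_{L^2}\le Cr$ with $r\le1$, and that $\log N(u,\mathcal T,L^2)\le CD\log(e/u)$ for $u\le1$. Then $\mathbb E\sup_{\mathcal T}|T|\le Cr[D\log(e/r)]^{q/2}$.*

*Proof.* By Lemma 8(iv) with exponent $2+\log M$, the expected maximum modulus of $M$ such polynomials is at most $C\log^{q/2}(eM)$ times their largest $L^2$ norm. Apply this to a net of radius $r$ and to the increments between nets of radii $r2^{-j}$, and sum over $j$. ∎

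**Gram matrices.** Let $G_k=(\iint k\,d\nu_i\,d\nu_j)_{i,j\le n}$. It is positive semidefinite, with entries in $[-1,1]$. For a matrix $b$, put $\|b\|_*=(\|b\|_F+\sum_i|b_{ii}|)/n$. Jensen's inequality gives $\|G_k-G_{k'}\|_*\le3\|k-k'\|_{L^2(\pi)}$, where
$$\pi=\frac1{2n^2}\sum_{i,j}\bar\nu_i\otimes\bar\nu_j+\frac1{2n}\sum_i\bar\nu_i\otimes\bar\nu_i.$$
So, by Lemma 8(i),
$$\log N(u,\{G_k\},\|\cdot\|_*)\le CD\log(e/u).\tag{10}$$

The function $f$ defining $g\in\mathcal G$ has norm at most one in the reproducing kernel Hilbert space of $k$. Hence $gg^\top\preceq G_k$. Since $\|\xi^\top b\,\xi\|_{L^2}\le2n\|b\|_*$, Lemma 7 with $q=2$ gives $\mathbb E\sup_k\xi^\top G_k\xi\le CDn$, as in Ying and Campbell (2009). This proves (1).

**Localization.** Put $R^2=n/\kappa$, $\Xi=\operatorname{diag}(\xi)$ and $\Gamma_k=G_k(I+G_k/R^2)^{-1}$. Then $0\preceq\Gamma_k\preceq G_k$ and $\|\Gamma_k\|\le R^2$. The resolvent identity gives $\|\Gamma_k-\Gamma_{k'}\|_F\le\|G_k-G_{k'}\|_F$.

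If $gg^\top\preceq G_k$ and $\|g\|_2\le R$, then $g$ lies in the range of $\Gamma_k$. In terms of pseudoinverses, $g^\top\Gamma_k^+g=g^\top G_k^+g+\|g\|_2^2/R^2\le2$. Thus $|g^\top\Xi g|\le2\sqrt{\Psi(k,k)}$, where
$$\Psi(k,k')=\|\Gamma_k^{1/2}\Xi\,\Gamma_{k'}^{1/2}\|^2=\|\Gamma_k^{1/2}\Xi\,\Gamma_{k'}\Xi\,\Gamma_k^{1/2}\|$$
is symmetric in $k,k'$.

**Reduction to a net.** Let $r=\kappa^{-2}$. Choose $\mathcal N\subseteq\mathcal K$ with $\log|\mathcal N|\le CD\log(e\kappa)$ such that every $k$ has some $k_0\in\mathcal N$ with $\|\Gamma_k-\Gamma_{k_0}\|_F\le rn$. Let $\mathcal E$ be the set of off-diagonal parts of all differences $\Gamma_k-\Gamma_{k'}$ of Frobenius norm at most $rn$. For $E\in\mathcal E$ define
$$T(k,E)=\|G_k^{1/2}\Xi E\,\Xi G_k^{1/2}\|_F^2=\sum_{i,j,p,q}\xi_i\xi_j\xi_p\xi_q\,E_{ij}(G_k)_{jp}E_{pq}(G_k)_{qi},$$
and let $T^*$ be the supremum over $k$ and $E$.

The diagonal part of $\Gamma_k-\Gamma_{k_0}$ has norm at most one and commutes with $\Xi$. Using $\Gamma_{k'}\preceq G_{k'}$, we obtain $\Psi(k',k)\le\Psi(k',k_0)+R^2+\sqrt{T^*}$ for every $k'$. Taking $k'=k$ and then $k'=k_0$ gives
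$$\Psi(k,k)\le\Psi(k_0,k_0)+2R^2+2\sqrt{T^*}.\tag{11}$$

All mixed moments of $\xi$ are nonnegative. Hence, whenever $|a_{ijpq}|\le C|b_{ij}|$,
$$\Big\|\sum a_{ijpq}\xi_i\xi_j\xi_p\xi_q\Big\|_{L^2}\le C\Big\|\Big(\sum|b_{ij}|\xi_i\xi_j\Big)\Big(\sum\xi_p\Big)^2\Big\|_{L^2}\le Cn^2\|b\|_*,$$
where the last step uses Hölder's inequality and Lemma 8(iv). All four matrices in $T$ have entries bounded by 2, so $\|T(k,E)\|_{L^2}\le Cn^2r$. Changing one factor at a time also gives
$$\|T(k,E)-T(k',E')\|_{L^2}\le Cn^2\big(\|G_k-G_{k'}\|_*+\|E-E'\|_F/n\big).$$
Each pair $(k,E)$ is specified by three kernels, so (10) lets us apply Lemma 7 to $T/n^2$. We obtain
$$\mathbb ET^*\le Cn^2r[D\log(e\kappa)]^2=C[R^2D\log(e\kappa)]^2.\tag{12}$$

**Bound on the net.** Write $\Gamma_k^{1/2}\Xi\,\Gamma_k^{1/2}=\sum_i\xi_iA_i$ with $A_i=\Gamma_k^{1/2}e_ie_i^\top\Gamma_k^{1/2}$. Since $(\Gamma_k)_{ii}\le1$, we have $\sum_iA_i^2\preceq\Gamma_k$. Also $\operatorname{tr}\Gamma_k^p\le nR^{2p-2}=\kappa R^{2p}$. Lemma 8(v) with $p=\lceil\log(e\kappa|\mathcal N|)\rceil$ gives
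$$\mathbb E\max_{k\in\mathcal N}\sqrt{\Psi(k,k)}\le\big(|\mathcal N|(2p)^p\kappa R^{2p}\big)^{1/(2p)}\le CR\sqrt{D\log(e\kappa)}.$$
Together with (11) and (12), this proves (2). ∎

## B Example kernel families

We prove Proposition 3. Part 1 follows from Lemma 8(i) with $\mathcal F=\mathcal F_1/B$. For part 3, the exponents $a\|x-y\|_2^2$ lie in a one-dimensional vector space, so Lemma 8(i) bounds the index by 3. This observation is due to Srebro and Ben-David (2006).

For part 2, we express a Gaussian feature through random slabs. The use of Bernstein polynomials is borrowed from the Bernoulli factory literature (Nacu and Peres, 2005).

Fix $A$ and $v$. Draw $w\sim\mathcal N(0,A)$ and, independently, $\tau\ge0$ with $\Pr(\tau\ge s)=e^{-s^2/2}$. The slab $S=\{x:|w^\top(x-v)|\le\tau\}$ satisfies
$$\psi(x):=\Pr(x\in S)=\big(1+(x-v)^\top A(x-v)\big)^{-1/2}.$$
Hence $k_A(x,v)=F(\psi(x))$, where $F(p)=\exp((1-p^{-2})/2)$ and $F(0)=0$.

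Expand $F=\sum_{m\ge0}c_mT_m$ in the Chebyshev polynomials of $[0,1]$. The $c_m$ are the cosine coefficients of the smooth periodic function $F((1+\cos\vartheta)/2)$, so they decay faster than any power. Thus
$$B=|c_0|+2\sum_{m\ge1}m^{50}|c_m|$$
is a finite universal constant.

For $m\ge1$ put $M=m^4$. The Bernstein operator $\mathcal Bq(p)=\mathbb E\,q(\mathrm{Bin}(M,p)/M)$ preserves polynomials of degree at most $m$. For these, Taylor's formula and Markov's inequality $\|q'\|_\infty\le2m^2\|q\|_\infty$ on $[0,1]$ give
$$\|\mathcal Bq-q\|_\infty\le\frac{\|q''\|_\infty}{8M}\le\frac12\|q\|_\infty.$$
So $T_m=\mathcal Bq_m$ for some $q_m$ with $\|q_m\|_\infty\le2$. With independent copies $S_a$ of $S$,
$$T_m(\psi(x))=\mathbb E\,q_m\Big(\frac1M\sum_{a\le M}\mathbf 1_{S_a}(x)\Big).$$

Let $\mathcal F$ consist of $0$, $1$ and all functions $\frac12m^{-50}q_m(\frac1M\sum_a\mathbf 1_{S_a})$, for all $m\ge1$ and arbitrary slabs. Then $k_A(\cdot,v)/B$ is a mixture of functions in $\mathcal F\cup-\mathcal F$.

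It remains to bound the entropy at radius $u$. Functions with $m>u^{-1/50}$ are covered by $0$. For each other $m$, it suffices to approximate each of the $M\le u^{-2/25}$ slabs within $u/(2M)$ in $L^1(\pi)$. Slabs are intersections of two half-spaces, so their VC index is $O(d)$. Therefore
$$\log N(u,\mathcal F,L^1(\pi))\le Cd\,u^{-2/25}\log(e/u)\le Cd\,u^{-1/10}.\qquad∎$$

## C Proof of Theorem 4

### C.1 A family of scalar features

Let $d'=d-J$. We construct Gaussian features $f_\theta=k'_\theta(\cdot,v_\theta)$ on $\mathbb R^{d'}$, indexed by $\theta\in[M]^q$, and points $x_0$ and $x_{li}$ ($l\le q$, $i\le M$), such that
$$f_\theta(x_0)=a,\qquad f_\theta(x_{li})=u+(1-u)\mathbf 1\{i=\theta_l\}.\tag{13}$$
In addition, for each $\eta\in(0,1/10]$ there will be a point $y$ with $f_\theta(y)=\eta$ for all $\theta$.

*Case (a).* Take $q=\lfloor(d'-1)/2\rfloor\ge d/8$, $M=\lceil\kappa^{1/6}\rceil$, $u=0$ and $a=M^{-1/2}/100$. Use distinct coordinate vectors $e_0,e_l,e_l'$. For $R>1$, put $v_\theta=0$ and $x_{li}=R^ie_l+R^{-i}e_l'$. Let the diagonal matrix of $k'_\theta$ have entry $R^{-2\theta_l-1}$ at $e_l$, entry $R^{2\theta_l-1}$ at $e'_l$, and 1 elsewhere. Then
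$$-2\log f_\theta(x_{li})=R^{-1}\big(R^{2(i-\theta_l)}+R^{2(\theta_l-i)}\big).$$
Place $x_0$ and $y$ on the $e_0$ axis. Now (13) holds in the limit $R\to\infty$. We compute with the limit and return to finite $R$ below.

*Case (b).* Take $q=1$, $M=\min(d'-1,\lceil\kappa^{1/6}\rceil)$, $a=u=1/100$ and the kernel $k_I$. With $e^{-r^2}=1/100$, put $x_{1i}=v_i=re_i$ and $x_0=re_0$, and place $y$ on the $e_0$ axis.

Put $\beta=18/\kappa$. In both cases, for $C_0$ large,
$$M\ge2,\quad q\log M\ge cH,\quad\beta M\le\tfrac1{100},\quad M(a-u)^2\le1,\quad a^2\ge c\kappa^{-1/6}.$$

### C.2 Distributions and their criterion

Let $\epsilon=\min\{1/2,\sqrt{q\log M/(48n\beta)}\}$. For $\omega\in[M]^q$, let $P_\omega$ put mass $\frac\beta q(1-\epsilon\mathbf 1\{i=\omega_l\})$ at $(x_{li},0)\in\mathbb R^{d'}\times\mathbb R^J$, and the remaining mass at $(x_0,0)$. Let $Q$ be uniform on the points $(y,\tilde e_j)$, where $\tilde e_1,\dots,\tilde e_J$ is the standard basis of $\mathbb R^J$.

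The parameter $\theta$ uses the product of $k'_\theta$ with the kernel $k_I$ on $\mathbb R^J$, and the locations $(v_\theta,\tilde e_j)$. Either the kernel or the set of locations is the same for all $\theta$, so $\Theta$ is a product set.

Let $m$ and $\sigma^2$ be the mean and variance of $f_\theta$ under $P_\omega$, and put $b=e^{-1/2}$. The feature vector is $bf_\theta\mathbf 1$ under $P_\omega$. Under $Q$ it is $\eta(b^2\mathbf 1+(1-b^2)\tilde e_j)$ with $j$ uniform. Setting $\bar\eta=\eta[b^2+(1-b^2)/J]/b\in[b\eta,\eta/b]$, we get
$$\mu=b(m-\bar\eta)\mathbf 1,\qquad\Sigma=b^2\sigma^2\mathbf 1\mathbf 1^\top+\frac{\eta^2(1-b^2)^2}J\Big(I-\frac{\mathbf 1\mathbf 1^\top}J\Big).$$
Consequently
$$\rho_0=\frac{(\bar\eta-m)^2}{\sigma^2},\qquad\|\Sigma^{-1}\|_F<\frac3{J\sigma^2}+\frac{3J^{3/2}}{\eta^2}.\tag{14}$$

Let $h(\theta,\omega)$ be the fraction of coordinates in which $\theta$ and $\omega$ differ. The atoms with $f_\theta=1$ have total mass $s=\beta(1-\epsilon+\epsilon h(\theta,\omega))\in[\beta/2,\beta]$. The other atoms $x_{li}$ have total mass $\beta(M-\epsilon)-s$. Thus $m$ and $\sigma^2$ are functions of $s$ alone. Using $s(1-m)^2\le\sigma^2\le\mathbb E(f_\theta-a)^2$, we find
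$$\frac a2\le m\le\frac1{50},\qquad\frac\beta3\le\sigma^2\le2\beta,\qquad\frac{dm}{ds}=1-u,\qquad\frac{d\sigma^2}{ds}=(1-u)(1+u-2m)\ge0.9 .$$

Choose $\eta$ so that $\bar\eta=m(\beta)+\Delta$, where $\Delta=\sqrt{\Lambda\beta}/200$. Then $0.3a\le\eta\le1/10$, and $Q$ does not depend on $\omega$. In the bound on $\|\Sigma^{-1}\|_F$ in (14), the first term is at most $\tilde c/2$. The second is at most $CJ^{3/2}\kappa^{1/6}\le CC_0^{-5/6}\tilde c\le\tilde c/2$. Since $\Delta\le\bar\eta-m\le\Delta+\beta$, we also have
$$\rho_0\le\frac{3(\Delta+\beta)^2}\beta<\Lambda,\qquad-\frac{d\rho_0}{ds}\ge\frac{0.9\Delta^2}{4\beta^2}\ge\frac{c\Lambda}\beta .$$
Hence, under $(P_\omega,Q)$,
$$\rho_0(\omega)-\rho_0(\theta)\ge c\Lambda\epsilon\,h(\theta,\omega).\tag{15}$$
There are finitely many pairs $(\theta,\omega)$, and the constraints on $\Sigma$ and $\rho_0$ hold strictly. In case (a) they therefore persist for large finite $R$, as does (15) with $c$ halved.

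### C.3 Information bound

Suppose $\omega$ and $\omega'$ differ in one coordinate. Then $P_\omega$ and $P_{\omega'}$ differ at two atoms, and
$$\mathrm{KL}(P_\omega^{\otimes n}\|P_{\omega'}^{\otimes n})\le n\chi^2(P_\omega\|P_{\omega'})\le3n\beta\epsilon^2/q\le\tfrac1{16}\log M.$$
Draw $\omega$ uniformly. Conditionally on the other coordinates, Lemma 8(vi) gives $\Pr(\hat\theta_l\ne\omega_l)\ge1/4$. Thus $\mathbb Eh(\hat\theta,\omega)\ge1/4$. Since $h\le1$, we have $h(\hat\theta,\omega)\ge1/8$ with probability at least $1/7$, and this remains true for some fixed $\omega$. Now (15) and the choice of $\epsilon$ prove the regret bound.

Finally, a maximizer of any estimator $\tilde\rho$ has regret at most $2\max_\Theta|\tilde\rho-\rho_0|$. This gives the estimation bound. ∎

## D External lemmas

**Lemma 8.**

(i) *VC classes* (van der Vaart and Wellner, 1996, Sec. 2.6). A subset of an $m$-dimensional vector space of functions has VC-subgraph index at most $m+2$. Composition with a fixed strictly increasing function does not increase the index. A class bounded by one with index $V$ satisfies $\log N(u,\cdot,L^q(\pi))\le CV\log(e/u)$ for $q\in\{1,2\}$, $u\le1$ and every probability measure $\pi$.

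(ii) *Dudley's bound and contraction* (Boucheron et al., 2013). For $T\subseteq[-1,1]^m$, with the uniform measure on $[m]$,
$$\mathbb E\sup_{x\in T}\Big|\sum_i\xi_ix_i\Big|\le C\sqrt m\int_0^1\sqrt{1+\log N(u,T,L^2)}\,du.$$
Applying an $L$-Lipschitz map that fixes 0 to each coordinate multiplies the left side by at most $2L$.

(iii) *Concentration* (Boucheron et al., 2013). A function $X$ of independent variables with bounded differences $c_i$ satisfies $\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le\lambda^2\sum_ic_i^2/8$. For a separable class of $[0,1]$-valued functions with variances at most $v$, the variable $Z=\sup_f|(\mathbb P_n-\mathbb P)f|$ satisfies $Z\le2\mathbb EZ+C\sqrt{vx/n}+Cx/n$ with probability at least $1-e^{-x}$.

(iv) *Hypercontractivity* (O'Donnell, 2014, Ch. 9). A polynomial $T$ of degree at most $q$ in $\xi$ satisfies $\|T\|_{L^p}\le(p-1)^{q/2}\|T\|_{L^2}$ for $p\ge2$.

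(v) *Matrix Khintchine inequality* (Mackey et al., 2014, Sec. 7). For symmetric matrices $A_i$ and integers $p\ge1$, $\mathbb E\operatorname{tr}(\sum_i\xi_iA_i)^{2p}\le(2p-1)^p\operatorname{tr}(\sum_iA_i^2)^p$.

(vi) *Multiple testing* (Tsybakov, 2009, Ch. 2). If $M\ge2$ distributions have pairwise Kullback–Leibler divergences at most $\frac1{16}\log M$, every test among them has average error at least $1/4$. This follows from Fano's inequality for $M\ge3$ and from Pinsker's inequality for $M=2$.
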